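# A Short Proof of the Regret Bounds for Online Stochastic Convex Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agrawal and Devanur gave a fast primal-dual algorithm for maximizing a concave objective under convex constraints when the inputs arrive in random order. We give a short, self-contained proof of their main theorem. It applies one deterministic inequality three times: to the constraint, to the objective, and to the offline optimum. The third application cancels the bias caused by the random order, so no concentration inequality is needed. The same proof removes a factor $\sqrt{\log d}$ from their Euclidean bound. Combined with Azuma's inequality, it also removes the factor $\sqrt{\log T}$ from their high probability bounds.

## 1 Introduction

An advertising system must serve each request as it arrives, but it is judged on totals, such as revenue, budget use and the mix of impressions delivered. Agrawal and Devanur [2] modelled such tasks as *online stochastic convex programming*. An algorithm picks one vector per request, and the average of its picks should lie in a convex set and maximize a concave function. Their main theorem gives a fast algorithm whose errors in both objective and constraint are of order $1/\sqrt T$ when $T$ requests arrive in random order.

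Their proof has three components. Fenchel duality linearizes the problem. The regret theory of online mirror descent shows that good dual prices can be learned. Finally, the prices are correlated with the next request, because requests already seen cannot come again. To bound this bias, they reverse the permutation, apply a Chernoff–Hoeffding bound for sampling without replacement [8] to each suffix, take a union bound over coordinates, and integrate the tail.

We observe that the bias can be cancelled instead of estimated. The centered partial sums of the offline optimum form a walk that ends at the origin, and the bias is exactly the drift that pulls this walk home. The drift can raise the algorithm's potential, but it lowers the potential of the offline walk by at least as much, up to a small smoothing error. So we add the two potentials. This gives the following.

1. We prove the main theorem of [2], for the algorithm of [2], from convexity and Taylor's theorem. One telescoping inequality, proved in full below, replaces all three components.
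2. We improve the Euclidean rate from $\sqrt{d\log d/T}$ to $\sqrt{d/T}$, with explicit constants.
3. The cancellation holds for every history. It therefore gives high probability bounds without an extra $\sqrt{\log T}$, an improvement that [2] suggested might be possible.

### 1.1 Other Related Work

For packing problems, Devanur et al. [5] analyzed exponential prices under i.i.d. arrivals. Kesselheim et al. [9] handled random order by solving a linear program in each step. Fast random-order algorithms for linear or packing-type programs were analyzed by Gupta and Molinaro [7], Eghbali, Swenson and Fazel [6], and Li, Sun and Ye [10]. These three analyses all use concentration for sampling without replacement. The first two avoid the $\log T$ loss in their settings through maximal inequalities.

Two works are closest to ours in technique. Molinaro [11] uses a smoothed $\ell_p$ norm both for learning and for controlling random-order correlations in load balancing. Rakhlin and Sridharan [14] derive martingale tail bounds by applying a deterministic regret inequality to the martingale itself.

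Most of our ingredients are known. The decision rule, the comparison with the offline optimum and the use of the parameter $Z$ come from [2]. Steering a vector sum by a potential goes back to Blackwell [4], and our two potentials are standard in online learning [1, 13]. We replace conjugate functions by auxiliary points and virtual queues, as in Neely's drift-plus-penalty method [12]. The formula for the drift of a sample drawn without replacement is classical [15]. What is new, to our knowledge, is the cancellation in the proof of Lemma 4.1 and the resulting proof of the theorem.

### 1.2 Organization

Section 2 states the theorem, and Section 3 proves the deterministic inequality. Section 4 introduces the cancellation on the problem without an objective. Section 5 treats the general problem.

## 2 Problem definition and main results

Throughout, $\|\cdot\|$ is the Euclidean or the $L_\infty$ norm on $\mathbb R^d$. We write $\|\cdot\|_*$ for its dual norm and $\operatorname{dist}$ for the distance it defines.

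**Definition 1 (Online Stochastic Convex Programming [2]).** We are given a horizon $T$, a convex set $S\subseteq[0,1]^d$, and a concave function $f$ on $[0,1]^d$ that is $L$-Lipschitz for $\|\cdot\|$. At step $t$, a set $A_t\subseteq[0,1]^d$ is revealed, and we irrevocably choose $v_t\in A_t$. Writing $\bar v=\frac1T\sum_t v_t$, we aim to maximize $f(\bar v)$ subject to $\bar v\in S$. Some sequence of choices is assumed to be feasible.

We take all sets to be closed, so that optima are attained, and we break ties by a fixed rule.

### 2.1 Stochastic Input Model

In the random permutation (RP) model, $A_t=X_{\pi(t)}$, where $X_1,\dots,X_T$ are fixed unknown sets and $\pi$ is a uniformly random permutation. We write $\mathcal F_t$ for the history $\pi(1),\dots,\pi(t)$.

### 2.2 Benchmarks

Fix an optimal offline solution $o_i\in X_i$, $i=1,\dots,T$, of value $\mathrm{OPT}$. Put
$$v_t^*=o_{\pi(t)},\qquad \mu=\frac1T\sum_i o_i,$$
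so that $\mu\in S$ and $f(\mu)=\mathrm{OPT}$. Let $\mathrm{OPT}^\delta$ be the offline optimum when the average need only be within distance $\delta$ of $S$. The tradeoff parameter is the same as in [2].

**Assumption 1.** The algorithm knows a number $Z\ge0$ with $\mathrm{OPT}^\delta\le \mathrm{OPT}+Z\delta$ for all $\delta\ge0$.

The offline solutions may also be allowed to use the convex hulls of the $X_i$. The proofs are unchanged, since a linear function has the same minimum over a set and over its convex hull.

### 2.3 Performance Measures

The average regrets in the objective and in the constraint are
$$R_1=\mathrm{OPT}-f(\bar v),\qquad R_2=\operatorname{dist}(\bar v,S).$$

### 2.4 Main Results

Let $C=d$ for the Euclidean norm, and $C=4\ln(2d)$ for the $L_\infty$ norm.

**Theorem 2.1.** *In the RP model, under Assumption 1, Algorithm 5.1 satisfies*
$$\mathbb E[R_1]\le 12(Z+L)\sqrt{C/T},\qquad \mathbb E[R_2]\le 8\sqrt{C/T}.$$

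Here we assume $Z+L>0$. Otherwise $f$ is constant, and Algorithm 4.1 gives the same bounds.

This is the main theorem of [2], which has $C=d\log d$ and $C=\log d$ respectively. Algorithm 5.1 is their algorithm with an explicit online learner, and Remark 2 covers arbitrary learners. We do not revisit their further results on packing, smooth functions and the estimation of $Z$, or the refinement for sets $S$ with small coordinates that they use for packing.

## 3 Preliminaries

We use a smoothed norm $\Phi_n$, where $n$ is the number of steps remaining. Set $\Phi_0(x)=\|x\|$. For $n\ge1$ and the Euclidean norm, let
$$\Phi_n(x)=\sqrt{\|x\|^2+dn}.$$
For $n\ge1$ and the $L_\infty$ norm, let $e$ range over the $2d$ signed coordinate vectors, and let
$$\Phi_n(x)=G_{\eta_n}(x)+\sqrt{n\ln(2d)},\qquad G_\eta(x)=\frac1\eta\ln\sum_e \exp(\eta\, e\cdot x),\qquad \eta_n=\sqrt{\frac{\ln (2d)}{n}}.$$

**Lemma 3.1.** *For $n\ge1$, the function $\Phi_n$ is convex and differentiable. For all $x\in\mathbb R^d$ and $u\in[-1,1]^d$:*

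*(a) $\Phi_n(x)\ge\|x\|$, $\ \Phi_n(0)=\sqrt{Cn}$, and $\|\nabla\Phi_n(x)\|_*\le1$;*

*(b) $\Phi_{n-1}(x+u)\le\Phi_n(x)+\nabla\Phi_n(x)\cdot u$.*

*Proof.* In the Euclidean case, $\Phi_n(x)$ is the length of the vector $(x,\sqrt{dn})$, and its gradient is $x/\Phi_n(x)$. This gives convexity and (a). Since $\|u\|^2\le d$,
$$\Phi_{n-1}(x+u)\le\sqrt{\Phi_n(x)^2+2x\cdot u}\le\Phi_n(x)+\frac{x\cdot u}{\Phi_n(x)}.$$

In the $L_\infty$ case, give $e$ probability proportional to $\exp(\eta\,e\cdot x)$. The gradient of $G_\eta$ is the mean of $e$, so its $L_1$ norm is at most 1. The second derivative in direction $u$ is $\eta\operatorname{Var}(e\cdot u)\in[0,\eta]$. Moreover,
$$G_\eta(x)-\|x\|=\frac1\eta\cdot\ln\sum_e\exp\big(-\eta(\|x\|-e\cdot x)\big)$$
is nonnegative and nonincreasing in $\eta$, because both factors are. Convexity and (a) follow. Since $\sqrt n-\sqrt{n-1}\ge1/(2\sqrt n)$, we also get $\Phi_{n-1}\le\Phi_n-\eta_n/2$. Taylor's theorem gives $\Phi_n(x+u)\le\Phi_n(x)+\nabla\Phi_n(x)\cdot u+\eta_n/2$, and (b) follows. ∎

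Define the *price map* of step $t$ by $p_t=\nabla\Phi_{T-t+1}$. A *walk* is a sequence $q_0=0,q_1,\dots,q_T$ with increments in $[-1,1]^d$.

**Corollary 3.1.** *Every walk satisfies*
$$\|q_T\|\le\sqrt{CT}+\sum_{t=1}^T p_t(q_{t-1})\cdot(q_t-q_{t-1}).\tag{3.1}$$

*Proof.* By (b), the $t$-th summand is at least $\Phi_{T-t}(q_t)-\Phi_{T-t+1}(q_{t-1})$. These differences add up to $\|q_T\|-\sqrt{CT}$. ∎

## 4 Feasibility Problem

Suppose first that there is no objective. Along with each $v_t$, the algorithm picks a target $y_t\in S$. The average of the targets lies in $S$, so it suffices to keep the accumulated difference $\sum_t(v_t-y_t)$ small.

**Algorithm 4.1 (Feasibility problem).** Set $q_0=0$. For $t=1,\dots,T$:

1. Set $\theta_t=p_t(q_{t-1})$.
2. Choose $(v_t,y_t)\in A_t\times S$ minimizing $\theta_t\cdot(v-y)$.
3. Set $q_t=q_{t-1}+v_t-y_t$.

**Theorem 4.1.** *In the RP model, Algorithm 4.1 satisfies $\mathbb E[R_2]\le4\sqrt{C/T}$.*

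*Proof.* Apply (3.1), and compare the choice in step 2 with $(v_t^*,\mu)$:
$$TR_2\le\|q_T\|\le\sqrt{CT}+\sum_t\theta_t\cdot(v_t^*-\mu).$$
By Lemma 4.1 below, the last sum has expectation at most $3\sqrt{CT}$. ∎

The following lemma is the only place where we use the random order.

**Lemma 4.1.** *If each $w_t$ is determined by $\mathcal F_{t-1}$ and $\|w_t\|_*\le1$, then*
$$\mathbb E\Big[\sum_t w_t\cdot(v_t^*-\mu)\Big]\le3\sqrt{CT}.$$

*Proof.* Let $z_t=v_t^*-\mu$. Consider the walk $b_t=z_1+\dots+z_t$ and its own prices $\beta_t=p_t(b_{t-1})$. Inequality (3.1) gives $0\le\sqrt{CT}+\sum_t\beta_t\cdot z_t$, and hence
$$\sum_t w_t\cdot z_t\le\sqrt{CT}+\sum_t(w_t+\beta_t)\cdot z_t.\tag{4.1}$$

Fix $t$, and write $n=T-t+1$ and $b=b_{t-1}$. Given $\mathcal F_{t-1}$, the vector $z_t$ is uniform among the $n$ remaining vectors $o_i-\mu$. These sum to $-b$, so $\mathbb E[z_t\mid\mathcal F_{t-1}]=-b/n$. By convexity and Lemma 3.1(a),
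$$\beta_t\cdot b\ge\Phi_n(b)-\Phi_n(0)\ge\|b\|-\sqrt{Cn},$$
while $w_t\cdot b\ge-\|b\|$. The two terms $\|b\|$ cancel, leaving
$$\mathbb E\big[(w_t+\beta_t)\cdot z_t\mid\mathcal F_{t-1}\big]=-\frac{(w_t+\beta_t)\cdot b}{n}\le\sqrt{\frac Cn}.\tag{4.2}$$
Take expectations in (4.1) and use $\sum_{n=1}^T n^{-1/2}\le2\sqrt T$. ∎

**Remark 1 (High probability bounds).** Azuma's inequality [3] states that martingale differences with $|D_t|\le c$ satisfy $\sum_{t\le T}D_t\le c\sqrt{2T\ln(1/\rho)}$ with probability at least $1-\rho$. Apply it to
$$D_t=(w_t+\beta_t)\cdot\big(v_t^*-\mathbb E[v_t^*\mid\mathcal F_{t-1}]\big),\qquad c=2\|\mathbf 1_d\|,$$
where $\mathbf 1_d$ is the all-ones vector. Since (4.1) and (4.2) hold for every history, with probability at least $1-\rho$ we have
$$\sum_t w_t\cdot(v_t^*-\mu)\le3\sqrt{CT}+\|\mathbf 1_d\|\sqrt{8T\ln(1/\rho)}.$$
All other steps in the proofs of Theorems 2.1 and 4.1 hold for every permutation. So their bounds hold for the regrets themselves with probability at least $1-\rho$, once $\sqrt C$ is replaced by $\sqrt C+\|\mathbf 1_d\|\sqrt{\ln(1/\rho)}$.

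## 5 Online stochastic convex programming

To handle the objective, we add a second target $x_t$, at which $f$ is evaluated, and a second walk that tracks $v_t-x_t$. Following [2], the constraint receives weight $K=2(Z+L)$.

**Algorithm 5.1 (Online convex programming).** Set $q_0=r_0=0$. For $t=1,\dots,T$:

1. Set $\theta_t=p_t(q_{t-1})$ and $\phi_t=L\,p_t(r_{t-1})$.
2. Choose $(v_t,x_t,y_t)\in A_t\times[0,1]^d\times S$ minimizing
$$\ell_t(v,x,y)=-f(x)+\phi_t\cdot(v-x)+K\theta_t\cdot(v-y).$$
3. Set $q_t=q_{t-1}+v_t-y_t$ and $r_t=r_{t-1}+v_t-x_t$.

Step 2 separates over the three variables. In particular, $v_t$ minimizes the linear function $(\phi_t+K\theta_t)\cdot v$ over $A_t$, which is the decision rule of [2].

**Proof of Theorem 2.1.** The average of the $y_t$ lies in $S$, so $T\operatorname{dist}(\bar v,S)\le\|q_T\|$. Since $f$ is concave and $L$-Lipschitz, $Tf(\bar v)\ge\sum_tf(x_t)-L\|r_T\|$. Applying (3.1) to the walks $q$ and $r$ therefore gives
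$$TR_2\le\sqrt{CT}+\sum_t\theta_t\cdot(v_t-y_t),\tag{5.1}$$
$$TR_1\le L\sqrt{CT}+\sum_t\big[\mathrm{OPT}-f(x_t)+\phi_t\cdot(v_t-x_t)\big].\tag{5.2}$$
By the choice in step 2,
$$\mathrm{OPT}+\ell_t(v_t,x_t,y_t)\le\mathrm{OPT}+\ell_t(v_t^*,\mu,\mu)=(\phi_t+K\theta_t)\cdot(v_t^*-\mu).$$
Adding $K$ times (5.1) to (5.2), we obtain
$$T(R_1+KR_2)\le(K+L)\sqrt{CT}+\sum_t(\phi_t+K\theta_t)\cdot(v_t^*-\mu).$$
Lemma 4.1 applies to $w_t=(\phi_t+K\theta_t)/(K+L)$ and yields
$$\mathbb E[R_1+KR_2]\le4(K+L)\sqrt{C/T}.\tag{5.3}$$

Since $R_2\ge0$ and $K+L\le3(Z+L)$, the bound on $\mathbb E[R_1]$ follows.

The algorithm's own choices form an offline solution with violation $R_2$. Assumption 1 thus gives $R_1\ge-ZR_2$, so
$$R_1+KR_2\ge(Z+2L)R_2\ge\tfrac12(K+L)R_2.$$
The bound on $\mathbb E[R_2]$ now follows from (5.3). ∎

**Remark 2 (The algorithm of [2], with any learner).** In [2], the prices $\theta_t$ and $\phi_t$ come from online learners on the balls $\|\theta\|_*\le1$ and $\|\phi\|_*\le L$. Their payoffs are
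$$g_t(\theta)=\min_{y\in S}\theta\cdot(v_t-y),\qquad \psi_t(\phi)=\min_{x\in[0,1]^d}\big[\phi\cdot(v_t-x)-f(x)\big].$$
Our targets $y_t$ and $x_t$ attain these minima at $\theta_t$ and $\phi_t$. Finding them is exactly the supergradient computation that mirror descent needs, and our remaining updates take $O(d)$ operations per step. For every $\theta$ in the unit ball, (3.1) gives
$$\sum_t g_t(\theta)\le\|q_T\|\le\sqrt{CT}+\sum_t g_t(\theta_t).$$
So our update for $\theta$ is a learner with regret at most $\sqrt{CT}$. Likewise, the update for $\phi$ has regret at most $L\sqrt{CT}$. Algorithm 5.1 is therefore an instance of the algorithm of [2].

The proof also covers any other learners, with regret bounds $\mathcal R$ and $\mathcal R'$. For this extension only, we use the standard Fenchel identities $\max_\theta\sum_t g_t(\theta)=TR_2$ and $\max_\phi\sum_t\psi_t(\phi)=-Tf(\bar v)$, with maxima over the two balls. They turn the regret bounds into (5.1) and (5.2), with $\mathcal R$ and $\mathcal R'$ in place of $\sqrt{CT}$ and $L\sqrt{CT}$. The rest is unchanged, and the right side of (5.3) becomes
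$$\frac{K\mathcal R+\mathcal R'}{T}+3(K+L)\sqrt{C/T}.$$

**Remark 3 (Other norms).** Suppose that distance, $L$ and $Z$ refer to an arbitrary norm $N$. Let $\kappa=\max_{u\in[-1,1]^d}N(u)$, so that $N\le\kappa\|\cdot\|_\infty$. Then $\kappa L$ and $\kappa Z$ are valid parameters for the $L_\infty$ norm. Running the $L_\infty$ algorithm with them gives the bounds of Theorem 2.1 for $N$, with $C=4\kappa^2\ln(2d)$.
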